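# A Short Proof of Well-Posedness for Implicit Deep Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghaoui, Gu, Travacca, Askari and Tsai showed that the equilibrium equation of an implicit model has a unique solution, computable by fixed-point iteration, when an associated non-negative matrix has Perron–Frobenius eigenvalue below one. We prove their theorem, for componentwise and blockwise activations alike, from the intermediate value theorem and the convergence of absolutely convergent series. The argument involves no matrix powers, eigenvectors, weighted norms or fixed-point theorem.

**Keywords.** Implicit models, well-posedness, fixed-point iteration, non-negative matrices.

## 1. Introduction

### 1.1. Implicit rules and their equilibria

An implicit model, in the sense of El Ghaoui et al. [6], maps an input $u\in\mathbb R^p$ to a prediction through a hidden state $x\in\mathbb R^n$:

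$$\hat y(u)=Cx+Du,\qquad x=\phi(Ax+Bu). \tag{1.1}$$

Here $A,B,C,D$ are parameter matrices and $\phi$ is the activation map. The rule makes sense only if the second equation determines $x$. The main theorem of [6], on which its robustness analysis and training methods rest, guarantees this under a condition $\lambda_{\rm pf}(M)<1$. The matrix $M$ is non-negative and is built from $A$ and $\phi$.

The proofs known to us first turn this condition into a geometric decay estimate, by means of Jordan's form, Gelfand's formula or Perron–Frobenius theory. They then run or quote the contraction argument. Both steps can be dispensed with. The distance between two solutions and the total length of the iteration satisfy the same kind of inequality,

$$d\le Md+c,$$

with $c=0$ in the first case and $c$ the first step of the iteration in the second. It is enough to solve this inequality for $d$, and the intermediate value theorem shows that this is allowed.

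### 1.2. Contributions and outline

- *Well-posedness* (Section 2). We prove the theorem of [6] in its componentwise and blockwise forms, and recover the linear convergence of the iteration.
- *Robustness* (Section 3). We deduce the box bounds of [6] on the state and the output from the same inequality.

The statements are known, and our contribution is the proof. Section 4 compares it with earlier proofs and credits its ingredients. The complete proof of the main theorem is in Appendices A and B, which rely on no cited result.

### 1.3. Notation

Inequalities and absolute values act entrywise, and $v>0$ means that all entries of $v$ are positive. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$-th unit vector, and $[L]=\{1,\dots,L\}$. Given blocks $z=(z_1,\dots,z_L)$ with $z_l\in\mathbb R^{n_l}$, and exponents $p_l\ge1$, we set

$$\eta(z):=(\|z_1\|_{p_1},\dots,\|z_L\|_{p_L})^\top .$$

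For a square matrix $M\ge0$, the number $\lambda_{\rm pf}(M)$ is the largest modulus of an eigenvalue. We never use the fact that it is itself an eigenvalue.

## 2. Well-Posedness

### 2.1. Activation maps

Following [6], we call $\phi$ *blockwise Lipschitz* (BLIP) if $\phi(z)=(\phi_1(z_1),\dots,\phi_L(z_L))$, where each $\phi_l:\mathbb R^{n_l}\to\mathbb R^{n_l}$ is $\gamma_l$-Lipschitz for the $l_{p_l}$-norm. It is *componentwise non-expansive* (CONE) if moreover $n_l=\gamma_l=1$ for all $l$.

Partition $A$ into blocks $A_{lh}\in\mathbb R^{n_l\times n_h}$ and define

$$N(A)_{lh}:=\max_{\|\xi\|_{p_h}\le1}\|A_{lh}\xi\|_{p_l},\qquad \Gamma:=\operatorname{diag}(\gamma_1,\dots,\gamma_L),\qquad M:=\Gamma N(A).$$

For a CONE map, $\eta(z)=|z|$ and $M=|A|$.

**Definition 2.1.** The matrix $A$ is *well-posed* for $\phi$ if $x=\phi(Ax+b)$ has exactly one solution for each $b\in\mathbb R^n$.

### 2.2. A comparison lemma

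All the linear algebra we need is in the following classical statement.

**Lemma 2.2 (Comparison).** *Let $M\ge0$ be a square matrix with no eigenvalue in $[1,\infty)$. Then $I-M$ has a non-negative inverse. Hence, for all vectors $c,d$,*

$$d\le Md+c\quad\Longrightarrow\quad d\le (I-M)^{-1}c .$$

*Proof.* See Appendix A.

### 2.3. Sufficient conditions for well-posedness

We now state the two forms of the theorem of [6, Section 2.3].

**Theorem 2.3 (Well-posedness, CONE map).** *If $\phi$ is CONE and $\lambda_{\rm pf}(|A|)<1$, then $A$ is well-posed for $\phi$. For every $b$ and every starting point $x(0)$, the iteration*

$$x(t+1)=\phi(Ax(t)+b),\qquad t=0,1,2,\dots \tag{2.1}$$

*converges to the solution.*

**Theorem 2.4 (Well-posedness, BLIP map).** *The same conclusions hold if $\phi$ is BLIP and $\lambda_{\rm pf}(\Gamma N(A))<1$.*

*Proof.* The first theorem is a special case of the second, which is proved in Appendix B.

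**Remark 2.5.** Convergence is linear. For every $\theta$ with $\lambda_{\rm pf}(M)<\theta<1$, the error of (2.1) is $O(\theta^t)$; see Appendix C.

**Remark 2.6.** The proof applies unchanged with any matrix $M\ge\Gamma N(A)$ that has no eigenvalue in $[1,\infty)$. In particular, the induced norms in $N(A)$ may be replaced by upper bounds.

## 3. Robustness

Let $B_{li}$ be the $l$-th block of the $i$-th column of $B$, and let $C_{il}$ be the $l$-th block of the $i$-th row of $C$. With $p_l^*$ the exponent conjugate to $p_l$, set

$$N(B)_{li}:=\|B_{li}\|_{p_l},\qquad N(C)_{il}:=\|C_{il}\|_{p_l^*}.$$

For a CONE map these matrices are $|B|$ and $|C|$. The next statement gathers the box bounds of [6, Sections 4.2 and 4.3].

**Theorem 3.1 (Bounds on the state and the output).** *Under the hypotheses of Theorem 2.4, let $x,x^0$ be the states of (1.1) for the inputs $u,u^0$. Put $K:=(I-M)^{-1}\Gamma N(B)$. Then $K\ge0$ and*

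$$\eta(x-x^0)\le K|u-u^0|,\qquad |\hat y(u)-\hat y(u^0)|\le\big(N(C)K+|D|\big)|u-u^0| .$$

*Proof.* See Appendix D.

## 4. Prior Work

### 4.1. In implicit deep learning

The proof in [6, Appendices A and B] bounds the $t$-th step of the iteration using $M^t$, and sums the Neumann series to obtain a Cauchy sequence. For uniqueness it uses $M^t\to0$. Calafiore and El Ghaoui [2, Theorem 1] argue instead that, for a CONE map, the iteration is a contraction in a suitable weighted maximum norm. Jafarpour et al. [9] give a different well-posedness condition for weakly increasing activations, which we do not treat.

### 4.2. In fixed-point theory

Theorem 2.4 is an instance of Perov's theorem on matrix contractions [12]; see also [10, Section 13.1]. Toda [14] proves Perov's theorem with the Neumann series and Gelfand's formula. Another route, due to Cvetković and described in [5], shows that a high iterate of the map is an ordinary contraction. Ćwiszewski and Kryszewski [5, Section 2] give two constructions of an adapted norm, one from the powers of $M$ and one from the vector $(I-M)^{-1}\mathbf 1$. The second yields the shortest earlier proof we know.

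The table lists what each route needs once the Lipschitz estimate (B.1), which they all share, is in hand.

| Route | Matrix theory | Change of norm or map | Convergence |
|---|---|---|---|
| Powers [6, 14] | $M^t\to0$ and the Neumann series, via Jordan or Gelfand | none | Cauchy estimate |
| High iterate (see [5]) | $M^t\to0$, via Jordan or Gelfand | pass to an iterate | Banach's theorem, then return to the original map |
| Adapted norm [2, 5] | bounds on $M^t$, the Neumann series, or a Perron vector | build the norm and check contraction | Banach's theorem |
| This paper | intermediate value theorem | none | bounded partial sums |

If the adapted norm and Banach's theorem are both quoted, the third route takes two sentences, but those two results then contain the whole argument. Our claim of simplicity concerns the proofs written out in full. Appendix A replaces the spectral theory, and the single inequality (B.2) replaces the change of norm and the proof of Banach's theorem.

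The bound we obtain on the length of the iteration also appears, by way of the Neumann series, in [6, 14]. Bounding a partial sum in terms of itself is the small-gain device of control theory [16]. In fixed-point theory, its close relatives are Caristi's telescoping argument [4], Palais's rearranged triangle inequality [11], and Fabiano's summed scalar contraction condition [7].

### 4.3. In the theory of M-matrices

Lemma 2.2 is one of the standard equivalences for nonsingular M-matrices [8], [1, Chapter 6]. Propagating positivity along a continuous family of operators is also an old technique, used for inverse-positive operators and maximum principles; see [13]. We claim neither as new. Matkowski's approach by Gaussian elimination, presented by Turinici [15], starts from a condition on minors. The passage from the spectral condition is made in [15] through the Perron–Frobenius theorem.

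We have not found the continuity argument and the summed inequality combined into a proof of Theorem 2.4 or of Perov's theorem.

## 5. Concluding Remarks

Uniqueness, existence and the sensitivity bounds all follow from the inequality $d\le Md+c$, for three choices of $c$. The eigenvalue hypothesis enters only to keep $I-sM$ invertible for $0\le s\le1$. The argument uses no feature of the iteration beyond (B.1) and completeness, so it also proves Perov's theorem in complete vector-valued metric spaces, as stated in [5, Theorem 2.4].

## Appendix A. Proof of Lemma 2.2

By hypothesis, $I-sM$ is invertible for $0\le s\le1$. Fix $v>0$. The vector $w(s):=(I-sM)^{-1}v$ is continuous in $s$, by Cramer's rule. Its smallest entry is never zero, because

$$w(s)\ge0\quad\Longrightarrow\quad w(s)=v+sMw(s)\ge v>0 .$$

The smallest entry is positive at $s=0$, so by the intermediate value theorem it is positive at $s=1$. Thus $(I-M)^{-1}v>0$ for every $v>0$, and letting $v\to e_j$ for each $j$ gives $(I-M)^{-1}\ge0$. We may therefore multiply the inequality $(I-M)d\le c$ by this matrix. ∎

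## Appendix B. Proof of Theorems 2.3 and 2.4

Fix $b$ and put $F(x):=\phi(Ax+b)$. For each $l\in[L]$, we have

$$\|F(x)_l-F(y)_l\|_{p_l}\le\gamma_l\sum_h\|A_{lh}(x_h-y_h)\|_{p_l}\le\sum_h M_{lh}\|x_h-y_h\|_{p_h},$$

that is,

$$\eta(F(x)-F(y))\le M\,\eta(x-y). \tag{B.1}$$

Since $\lambda_{\rm pf}(M)<1$, Lemma 2.2 applies to $M$.

*Uniqueness.* If $x,y$ are solutions, then $d:=\eta(x-y)$ satisfies $d\le Md$. The lemma gives $d\le0$, so $x=y$.

*Existence and convergence.* For the iteration (2.1), which is the usual one of Picard and Banach [3], let

$$d(t):=\eta(x(t+1)-x(t)),\qquad S_T:=d(0)+\dots+d(T).$$

By (B.1), $d(t+1)\le Md(t)$. Summing over $0\le t\le T$ gives

$$S_T\le S_{T+1}\le MS_T+d(0). \tag{B.2}$$

The lemma gives $S_T\le(I-M)^{-1}d(0)$ for all $T$. Hence the series $\sum_t(x(t+1)-x(t))$ converges absolutely, and $x(t)$ has a limit $x^*$. By (B.1), $F$ is continuous, so $x^*=F(x^*)$. ∎

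## Appendix C. Proof of Remark 2.5

Apply Lemma 2.2 to $M/\theta$. The vector $w:=(I-M/\theta)^{-1}\mathbf 1$ is non-negative and satisfies $w=\mathbf 1+Mw/\theta$. Hence $w\ge\mathbf 1$ and $Mw\le\theta w$.

Let $\alpha$ be the largest entry of $\eta(x(0)-x^*)$. We claim that

$$\eta(x(t)-x^*)\le\alpha\,\theta^t w\qquad(t\ge0).$$

This holds at $t=0$ because $w\ge\mathbf 1$. It passes from $t$ to $t+1$ by (B.1) and $Mw\le\theta w$. ∎

## Appendix D. Proof of Theorem 3.1

Lemma 2.2 gives $K\ge0$. Subtracting the two equilibrium equations and estimating each block as for (B.1), we obtain

$$\eta(x-x^0)\le M\,\eta(x-x^0)+\Gamma N(B)\,|u-u^0| .$$

The lemma turns this into the bound on the state. Hölder's inequality on each block gives $|Cz|\le N(C)\eta(z)$ for all $z$. Therefore

$$|\hat y(u)-\hat y(u^0)|\le N(C)\,\eta(x-x^0)+|D|\,|u-u^0|\le\big(N(C)K+|D|\big)|u-u^0| .\qquad ∎$$
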